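\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
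\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Uniform Berry--Esseen bounds for maximum likelihood\\[2mm]
estimators in continuously observed Heston models}
\end{center}
\begin{center}
Claude\\
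Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 62E17, 60F05, 91G70.}
\footnotetext{\textit{Key words and phrases\/}: Heston model, maximum likelihood estimator, Berry--Esseen bound, Feller boundary.}}

\begin{abstract}
We bound the error, over all convex sets, in the limit theorems for the randomly scaled maximum likelihood estimator of the four drift parameters of a Heston model. The rates are $T^{-1/2}$, $(\log T)^{-1/2}$ and $T\ee^{bT/2}$ in the subcritical, critical and supercritical cases. The approximations are uniform across the critical value of the mean reversion and up to and including the Feller boundary. Near this boundary asymptotic normality gives way to an explicit family of skew distributions, while the chi-square approximation for the constant drift terms remains valid. The order of the main bound is optimal.
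\end{abstract}

\section{Introduction}

The Heston model is the basic affine model of stochastic volatility, and the maximum likelihood estimator (MLE) of its drift is explicit. The distribution of this estimator changes its character at two places in the parameter space: where the mean reversion vanishes, and on the Feller boundary. This paper describes the distribution, with error bounds, at these places, near them and away from them.

The model is
\begin{equation}\label{Heston}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0,
\end{equation}
with independent standard Wiener processes $W$ and $B$ and a non-random initial value $(y_0,x_0)\in(0,\infty)\times\RR$. The constants $\sigma_1,\sigma_2>0$ and $\varrho\in(-1,1)$ are known, and $\btheta=(a,b,\alpha,\beta)^\top$ is estimated from the path on $[0,T]$. We assume the Feller condition $a\geq\sigma_1^2/2$, under which $Y$ stays positive and the laws of the path are mutually equivalent. The cases $b>0$, $b=0$ and $b<0$ are called subcritical, critical and supercritical.

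For the Cox--Ingersoll--Ross (CIR) process $Y$ alone, limit laws of the MLE of $(a,b)$ were found by Overbeck \cite{Ove} and by Ben Alaya and Kebaier \cite{BK1,BK2}, the latter also on the boundary $a=\sigma_1^2/2$. Barczy and Pap \cite[Theorems 5.1, 6.2, 6.4 and 7.1]{BP} obtained the joint limit law of all four estimators in the three cases. For $b\geq0$ they require $a>\sigma_1^2/2$, and they expressly leave out the critical boundary case \cite[Remark 6.3]{BP}.

Later, Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} treated a subcritical Heston model with jumps and three drift parameters, including the Feller boundary. Benke and Pap \cite{BenPap} studied the local asymptotics of the likelihood ratio. In the subcritical case, du Roy de Chaumaray proved large deviation principles for the CIR process \cite{Roy1} and moderate deviation principles for the Heston model \cite{Roy2}. Recent work includes local asymptotic normality for a discretely observed CIR process under the strict Feller condition (Ning \cite{Nin}) and convergence of moments for moment estimators (Poberezhets and Ralchenko \cite{PR}). Anne et al.\ \cite{ALYZ} studied least squares estimators for nearly critical affine time series.

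Berry--Esseen bounds for drift estimators are classical for the Ornstein--Uhlenbeck process, see Bishwal \cite{Bis1}. Bishwal \cite{Bis2} also considered minimum contrast estimators of one drift parameter of an ergodic CIR process. We know of no such bound for the joint MLE in \eqref{Heston}, or for the joint MLE of $(a,b)$. Nor do we know of an approximation of its law that is uniform near $b=0$ or near $a=\sigma_1^2/2$. One obstacle is that the observed information contains $\int_0^T\dd s/Y_s$, whose mean is infinite on the boundary.

We now describe our results and compare them with those of \cite{BP}. Put
\begin{equation}\label{parameters}
\nu:=\frac{2a}{\sigma_1^2}-1,\qquad \kappa:=\frac{bT}2,\qquad x:=\frac{4y_0}{\sigma_1^2T},\qquad
\ell:=\frac12\log\Bigl(1+\frac{\sigma_1^2}{2y_0}\int_0^T\ee^{bs}\,\dd s\Bigr).
\end{equation}
The number $\ell$ acts as a sample size: $\ell\sim bT/2$ if $b>0$, and $\ell\sim\frac12\log T$ if $b=0$. Let $\bxi_T$ be the estimation error multiplied by a triangular square root of the observed information, see \eqref{xi}. Our main result, Theorem \ref{Thm_main}, states that
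\begin{equation}\label{intro}
\sup_{E\subset\RR^4\ \mathrm{convex}}\bigl|\PP(\bxi_T\in E)-(\sQ_{\nu\ell}\times\sD_{\nu,\kappa}\times\cN_2)(E)\bigr|\leq\frac{C}{\sqrt\ell}
\qquad\text{for all } b\in\RR,
\end{equation}
where $C$ depends only on an upper bound for $\nu$ and $x$. Here $\cN_d$ is the standard normal law on $\RR^d$, $\sD_{\nu,\kappa}$ is the law of a Dickey--Fuller type functional of a CIR process started at zero, and $\sQ_\gamma$ has the density
\begin{equation}\label{Q}
\varphi(z)\Bigl(1+\frac{z}{\sqrt{z^2+4\gamma}}\Bigr),\qquad \varphi(z):=\frac{\ee^{-z^2/2}}{\sqrt{2\pi}},\qquad z\in\RR .
\end{equation}
Thus $\sQ_\gamma$ passes from the half-normal law at $\gamma=0$ to the normal law as $\gamma\to\infty$.

Section \ref{Prel} contains notation and exact formulas. In Section \ref{Cond} we approximate the conditional law of the studentized MLE of $a$, which is the main step. Section \ref{Sub} gives the rate $(bT)^{-1/2}$ in the subcritical case, uniformly up to the boundary, and shows that the order of \eqref{intro} cannot be improved. In Section \ref{Crit} we prove \eqref{intro}. It follows that, when $\ell\to\infty$, the studentized MLE of $a$ is asymptotically normal if and only if $\nu\ell\to\infty$, whereas the Wald ellipse for $(a,\alpha)$ has the right asymptotic level in either case. We also find the limit law in the case $b=0$, $a=\sigma_1^2/2$ omitted in \cite{BP}, and in the whole window around it. Section \ref{Super} gives the rate $T\ee^{bT/2}$ in the supercritical case. The Appendix contains the smoothing inequality used in all these proofs.

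The proofs start from the Bessel bridge formulas of Pitman and Yor \cite{PY}, which are also the kind of transform used in \cite{BK1,BK2}. First passage times appear on the boundary already in \cite{BK1,BK2}. The law \eqref{Q} and its chi-square property come from the theory of the inverse Gaussian distribution, see Shuster \cite{Shu} and Chhikara and Folks \cite{CF}. The use of a local-to-unity family as a uniform approximation is familiar from autoregression, see Mikusheva \cite{Mik}. Our method is to continue conditional likelihood ratios to complex parameter values. Upper bounds for these continuations turn out to be enough for the sharp rate.

\section{Preliminaries}\label{Prel}

We write $\dK$, $\dc$ and $\dTV$ for the largest difference between two laws over half-lines, convex Borel sets and all Borel sets, respectively. In these expressions a random variable stands for its law. Further, $\cL(\,\cdot\mid\cG)$ is a regular conditional law, $\|\cdot\|_p$ is the $L^p$ norm, and $I_\mu$ is the modified Bessel function. We fix $K\geq1$. The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line. In Sections \ref{Prel}--\ref{Crit} we assume
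\begin{equation}\label{K}
0\leq\nu\leq K,\qquad 0<x\leq K .
\end{equation}
The parameters $b,\alpha,\beta,\sigma_2,\varrho$ are unrestricted.

Let $A_T:=\int_0^T\dd s/Y_s$, $J_T:=\int_0^TY_s\,\dd s$, and
\[
\bG_T:=\begin{bmatrix}A_T&-T\\-T&J_T\end{bmatrix},\qquad
\bSigma:=\begin{bmatrix}\sigma_1&0\\ \sigma_2\varrho&\sigma_2\sqrt{1-\varrho^2}\end{bmatrix}.
\]
As in \cite{BP}, the MLE $\widehat\btheta_T=(\widehat a_T,\widehat b_T,\widehat\alpha_T,\widehat\beta_T)^\top$ is the maximizer over $\RR^4$ of the quadratic log-likelihood. By \cite[Section 3]{BP}, $\bG_T$ is almost surely positive definite and
\[
\widehat\btheta_T-\btheta=(\bSigma\otimes\bG_T^{-1})
\Bigl(\int_0^T\frac{\dd W_s}{\sqrt{Y_s}},\,-\int_0^T\sqrt{Y_s}\,\dd W_s,\,
\int_0^T\frac{\dd B_s}{\sqrt{Y_s}},\,-\int_0^T\sqrt{Y_s}\,\dd B_s\Bigr)^\top .
\]
We have $\bG_T=\bL_T^\top\bL_T=\bU_T^\top\bU_T$ with
\[
\bL_T:=\frac1{\sqrt{J_T}}\begin{bmatrix}\sqrt{A_TJ_T-T^2}&0\\-T&J_T\end{bmatrix},\qquad
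\bU_T:=\frac1{\sqrt{A_T}}\begin{bmatrix}A_T&-T\\0&\sqrt{A_TJ_T-T^2}\end{bmatrix}.
\]
The randomly scaled errors are
\begin{equation}\label{xi}
\bxi_T:=(\bSigma^{-1}\otimes\bL_T)(\widehat\btheta_T-\btheta),\qquad
\bfeta_T:=(\bSigma^{-1}\otimes\bU_T)(\widehat\btheta_T-\btheta),
\end{equation}
with coordinates $\xi_1,\dots,\xi_4$ and $\eta_1,\dots,\eta_4$. In particular, $\xi_1$ is the studentized error of $\widehat a_T$ and $\eta_2$ is that of $\widehat b_T$. The common value $\|\bxi_T\|^2=\|\bfeta_T\|^2$ is twice the log-likelihood ratio.

Given $Y$, the pair of integrals with respect to $B$ is centered normal with covariance $\bG_T$. Hence $(\xi_3,\xi_4)$ has the law $\cN_2$ and is independent of $Y$. Since the sections of a convex set by lines are intervals, for any laws $\sP_1,\sP_2$ on $\RR$ and any $\sigma$-algebra $\cG$ with $\sigma(\xi_2)\subset\cG\subset\sigma(Y)$ we get
\begin{equation}\label{sections}
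\dc(\bxi_T,\sP_1\times\sP_2\times\cN_2)\leq2\EE\dK\bigl(\cL(\xi_1\mid\cG),\sP_1\bigr)+2\dK(\xi_2,\sP_2).
\end{equation}
The same holds for $\bfeta_T$, and with the roles of the first two coordinates exchanged.

The first two coordinates of $\bxi_T$ and $\bfeta_T$ are unchanged if we pass to the process $(4Y_{Tt}/(\sigma_1^2T))_{t\in[0,1]}$. From now on $Y$ denotes this rescaled process, while symbols with the index $T$ keep their meaning. With $m:=\nu+1$,
\begin{equation}\label{scaled}
\dd Y_t=(2m-2\kappa Y_t)\,\dd t+2\sqrt{Y_t}\,\dd W_t,\qquad Y_0=x .
\end{equation}
Put $A:=\int_0^1\dd s/Y_s$, $J:=\int_0^1Y_s\,\dd s$, $M:=\int_0^1Y_s^{-1/2}\,\dd W_s$ and $N:=-\int_0^1Y_s^{1/2}\,\dd W_s$. Then
\[
\xi_1=\frac{M+N/J}{\sqrt{A-1/J}},\qquad \xi_2=\frac N{\sqrt J},\qquad
\eta_1=\frac M{\sqrt A},\qquad \eta_2=\frac{N+M/A}{\sqrt{J-1/A}},
\]
and It\^o's formula gives
\begin{equation}\label{Ito}
M+\nu A=H:=\kappa+\frac12\log\frac{Y_1}x,\qquad N+\kappa J=m+\frac{x-Y_1}2 .
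\end{equation}
By \cite[Lemma 3.1]{BP}, for $u\geq0$ and $u'\in\RR$ the likelihood ratio of the parameters $(\nu+u,\kappa+u')$ with respect to $(\nu,\kappa)$ is
\begin{equation}\label{LR}
\exp\bigl\{uM+u'N-u^2A/2+uu'-u'^2J/2\bigr\}.
\end{equation}

\begin{Def}\label{Def_laws}
For $\gamma\geq0$, $\sQ_\gamma$ is the law with density \eqref{Q}. The law of $N/\sqrt J$ when \eqref{scaled} is started at $0$ is denoted by $\sD_{\nu,\kappa}$. For $\lambda>0$, the law of $M/\sqrt A$ when $\kappa=0$ and $x=2\lambda$ is denoted by $\sR_{\nu,\lambda}$.
\end{Def}

Let $q(\gamma):=\int_0^\infty z(z^2+4\gamma)^{-1/2}\varphi(z)\,\dd z$. The even part of \eqref{Q} is $\varphi$, so the square of a variable with law $\sQ_\gamma$ has the law $\chi_1^2$. The odd part is monotone in $\gamma$ at each $z$. This gives the two identities in
\begin{equation}\label{q}
\begin{gathered}
\dK(\sQ_\gamma,\sQ_{\gamma'})=|q(\gamma)-q(\gamma')|,\qquad \dK(\sQ_\gamma,\cN_1)=q(\gamma),\\
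0<-\gamma q'(\gamma)\leq q(\gamma)\leq C(1+\gamma)^{-1/2}\qquad(\gamma>0),
\end{gathered}
\end{equation}
and the inequalities follow from the definition of $q$. Moreover $q(\gamma)\sim(8\pi\gamma)^{-1/2}$ as $\gamma\to\infty$.

Next put
\[
\omega(k):=\frac{k}{1-\ee^{-2k}},\quad \omega(0):=\frac12,\qquad
\lambda:=x\,\omega(-\kappa),\qquad\text{so that}\quad \ell=\frac12\log\Bigl(1+\frac1\lambda\Bigr).
\]
We have $\omega(-k)=\ee^{-2k}\omega(k)$, $k/\sinh k=2\ee^{-k}\omega(k)$ and $k\coth k=k+2\omega(-k)$. If $\Re k>0$ and $\vartheta:=|k|/\Re k$, then $|1-\ee^{-2k}|\geq1-\ee^{-2\Re k}$ and $\Re(1-\ee^{-2k})>0$, whence
\begin{equation}\label{omega}
|\arg\omega(k)|<\pi,\qquad|\omega(k)|\leq\vartheta(1+\Re k),\qquad
|\omega(-k)|\leq|\omega(k)\omega(-k)|^{1/2}\leq\vartheta/2 .
\end{equation}
Write $\pi_n(z):=\ee^{-z}z^n/n!$ and $g_{p,z}(y):=z^py^{p-1}\ee^{-zy}/\Gamma(p)$. With $r_n:=(\kappa^2+\pi^2n^2)/2$, let
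\[
\Phi(s):=\sum_{n\geq1}\log\Bigl(1+\frac s{r_n}\Bigr),\qquad
\Psi(s):=\sum_{n\geq1}\frac{\pi^2n^2}{2r_n}\,\frac{s}{r_n+s},\qquad \Re s\geq0 .
\]
These are Laplace exponents of subordinators, and $\Psi'(0)\leq\Phi'(0)\leq C/(1+|\kappa|)$. The following formulas are known, see \cite{PY}, \cite{BK2} and Glasserman and Kim \cite{GK}.

\begin{Lem}\label{Lem_exact}
For all $x>0$, $\mu\geq\nu$, $k\in\RR$ and $s\geq0$,
\begin{multline}\label{joint}
\EE\bigl(\ee^{-(\mu^2-\nu^2)A/2-(k^2-\kappa^2)J/2};\,Y_1\in\dd y\bigr)\\
=\frac{k}{2\sinh k}\Bigl(\frac yx\Bigr)^{\nu/2}
\exp\Bigl\{\kappa\Bigl(m+\frac{x-y}2\Bigr)-\frac{x+y}2\,k\coth k\Bigr\}
I_\mu\Bigl(\frac{k\sqrt{xy}}{\sinh k}\Bigr)\dd y,
\end{multline}
\begin{equation}\label{mixture}
\EE\bigl(\ee^{-sJ};\,Y_1\in\dd y\bigr)
=\sum_{n\geq0}\pi_n(\lambda)\,g_{m+n,\omega(\kappa)}(y)\,\ee^{-(m+2n)\Phi(s)-(x+y)\Psi(s)}\,\dd y .
\end{equation}
Formula \eqref{mixture} also holds for $x=0$.
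\end{Lem}

\proofbegin
For $(\mu,k)=(\nu,\kappa)$, \eqref{joint} is the transition density of the CIR process. By \eqref{Ito} and \eqref{LR}, the likelihood ratio of $(\mu,k)$ is the exponential on the left of \eqref{joint} multiplied by
\[
(Y_1/x)^{(\mu-\nu)/2}\exp\{k(\mu+1)-\kappa m+(k-\kappa)(x-Y_1)/2\}.
\]
Dividing the transition density for $(\mu,k)$ by this factor gives \eqref{joint}. For $k^2=\kappa^2+2s$, the product formula for $\sinh$ and the partial fractions of $\coth$ give $\Phi(s)=\log\frac{\kappa\sinh k}{k\sinh\kappa}$ and $2\Psi(s)=k\coth k-\kappa\coth\kappa$. Now \eqref{mixture} follows from the power series of $I_\nu$, and the case $x=0$ follows by continuity in the initial value.
\proofend

In particular, $\omega(\kappa)Y_1$ has a gamma law whose shape is $m$ plus a Poisson variable with mean $\lambda$. Hence
\begin{equation}\label{gamma}
\begin{gathered}
\EE(\omega(\kappa)Y_1)^{-p}\leq\Gamma(1-p)\qquad\text{for $0<p<1$ and all $x>0$,}\\
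\|\omega(\kappa)Y_1\|_4+\|\log(\omega(\kappa)Y_1)\|_2\leq C\qquad\text{if }\lambda\leq K .
\end{gathered}
\end{equation}
The condition $\lambda\leq K$ holds if $\kappa\geq0$ or $\ell\geq1$.

We also need a bound for self-normalized martingales. Let $P$ be the terminal value of a continuous local martingale starting at $0$, and let $S>0$ be its quadratic variation. For $s>0$ and $p\geq1$,
\begin{equation}\label{self}
\|P/S\|_p\leq C_p\,s^{-1/2}\bigl(1+\|s/S\|_{2p}\bigr).
\end{equation}
Indeed, $P=\cW_S$ for a Wiener process $\cW$. The variable $\cW^*:=\sup_{t>0}s^{-1/2}|\cW_{st}|/(t^{1/4}+t^{3/4})$ has all moments and its law does not depend on $s$. Since $|P|/S\leq2\cW^*s^{-1/2}(1+s/S)$, H\"older's inequality gives \eqref{self}.

\begin{Lem}\label{Lem_moments}
With $\kappa^+:=\max(\kappa,0)$,
\[
\|1/J\|_4\leq C(1+\kappa^+),\qquad
\Bigl\|\frac NJ\Bigr\|_2+\Bigl\|\frac1J-\frac{\kappa^+}{m+x/2}\Bigr\|_2\leq C\sqrt{1+\kappa^+}.
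\]
\end{Lem}

\proofbegin
Let $\kappa\geq0$ and $n:=\lceil\kappa\rceil+8$. By \eqref{mixture}, $\EE\ee^{-sJ}\leq(1+s/r_n)^{-n}$. Therefore
\[
\EE J^{-4}=\frac16\int_0^\infty s^3\EE\ee^{-sJ}\,\dd s\leq\Bigl(\frac{r_n}{n-4}\Bigr)^4\leq C(1+\kappa)^4 .
\]
For $\kappa<0$, the comparison theorem shows that $J$ is stochastically larger than for $\kappa=0$. The bound for $N/J$ follows from \eqref{self} with $s=1/(1+\kappa^+)$. The last bound is now clear for $\kappa\leq1$. For $\kappa>1$ use the identity $(m+x/2)/J-\kappa=(N+Y_1/2)/J$ from \eqref{Ito}, together with $\|Y_1\|_4\leq C/\kappa$.
\proofend

\section{Conditional distribution of the MLE of $a$}\label{Cond}

Suppose that $S$ is the time at which a Wiener process with drift $\delta\geq0$ first reaches a level $h>0$, and put $P:=h-\delta S$. Then Wald's identity $\EE\ee^{uP-u^2S/2}=1$ holds on the closed convex set
\[
\cH_\delta:=\{u\in\mathbb{C}:\Re u\geq0,\ \Re(\delta u+u^2/2)\geq0\}.
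\]
We shall use an approximate and conditional form of this identity.

\begin{Def}
Let $\delta\geq0$, let $\cG$ be a $\sigma$-algebra, and let $P$, $S>0$ and $\Xi>0$ be random variables such that $\Xi$ and the level $h:=P+\delta S$ are $\cG$-measurable. The pair $(P,S)$ is $(\delta,\Xi)$-regular given $\cG$ if, almost surely,
\[
\bigl|\EE\bigl(\ee^{uP-u^2S/2}\mid\cG\bigr)-1\bigr|\leq\Xi\,|u|\qquad\text{for all $u\in\cH_\delta$ with $|u|\leq1/\Xi$.}
\]
Here the conditional expectation means $\ee^{uh}\int\ee^{-(\delta u+u^2/2)s}\,\cL(S\mid\cG)(\dd s)$.
\end{Def}

Lemma \ref{Lem_smooth} in the Appendix shows that for a regular pair the conditional law of $P/\sqrt S$ is close to $\sQ_{\delta h}$. Lemma \ref{Lem_holo} deduces regularity from a bounded holomorphic continuation in $u$. In this section we take
\begin{equation}\label{PSh}
P:=M+N/J,\qquad S:=A-1/J,\qquad h:=P+\nu S=H+(N-\nu)/J .
\end{equation}
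Then $\xi_1=P/\sqrt S$, and $h$ is a function of $(Y_1,J)$ by \eqref{Ito}.

\begin{Pro}\label{Pro_regular}
The pair \eqref{PSh} is $(\nu,\Xi)$-regular given some $\cG\supset\sigma(Y_1,J)$, where
$\EE\bigl(\sqrt\Xi+\sqrt\nu\,\Xi\bigr)\leq C$. If $\kappa\geq-1$, one can take $\cG=\sigma(Y_1,J)$ and $\EE\Xi\leq C$.
\end{Pro}

\proofbegin
\emph{Case 1: $\kappa\geq\kappa_0$}, where $\kappa_0=\kappa_0(K)\geq2$ is chosen below. For $|u|<1/16$, $y>0$ and $\Re k>0$, put $v:=m+(x+y)/2$, $p:=m+\Re u$ and
\[
F_u(y,k):=y^{\nu+u}\,\omega(k)^{m+u}\,\ee^{-(x+y)\omega(-k)}
\sum_{n\geq0}\frac{(xy\,\omega(k)\omega(-k))^n}{n!\,\Gamma(m+u+n)} .
\]
This function is holomorphic in $(u,k)$. We have $|\Gamma(m+u+n)|\geq c\,2^{-n}n!$ and $\sqrt{xy}\leq(x+y)/2\leq v$, so \eqref{omega} yields
\begin{equation}\label{Fbound}
|F_u(y,k)|\leq Cy^{p-1}(1+\Re k)^p\,\ee^{Cv\vartheta},\qquad\vartheta=|k|/\Re k .
\end{equation}

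First let $u\in[0,1/16)$. For $\mu=\nu+u$, the density in \eqref{joint} equals
\[
(x/y)^{u/2}\,\ee^{\kappa(v-y)}\,\ee^{-(v+u)k}F_u(y,k).
\]
As a function of $k^2/2$, it is the Laplace transform in $j$ of the measure
\[
\EE(\ee^{-(\nu u+u^2/2)A+\kappa^2J/2};\,Y_1\in\dd y,\,J\in\dd j)/\dd y .
\]
Its inversion requires the integral of $k\,\ee^{jk^2/2-(v+u)k}F_u(y,k)/(2\pi\ii)$ along the hyperbola $\Re k^2=\kappa^2$, $\Re k>0$. This integral converges absolutely by \eqref{Fbound}.

We move the contour to the line $\Re k=(v+u)/j$. On the connecting segments $\Im k=\pm R$ the integrand is exponentially small in $R$. Where $\Re k\leq R/2$ this follows from \eqref{Fbound} and the factor $\ee^{jk^2/2}$. Where $\Re k>R/2$ it follows from the factor $\ee^{-(v+u)k}$, since $\vartheta$ and $\ee^{jk^2/2}$ are bounded there. The integral therefore equals
\[
\frac{\ee^{-(v+u)^2/(2j)}}{\sqrt{2\pi j}}\,\EE\bigl(k_ZF_u(y,k_Z)\bigr),\qquad
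k_Z:=\frac{v+u}j+\frac{\ii Z}{\sqrt j},
\]
with $Z$ standard normal. At $(Y_1,J)=(y,j)$ we have $h=\frac12\log(y/x)+(v-y-\nu)/j$ and $uP-u^2S/2=uh-(\nu u+u^2/2)(A-1/j)$. Collecting the exponents, we find that the measure $\EE(\ee^{uP-u^2S/2};\,Y_1\in\dd y,\,J\in\dd j)$ has the density
\begin{equation}\label{fu}
f_u(y,j):=\frac{\varphi(\zeta)}{\sqrt j}\,\ee^{-\kappa y-uy/j}\,\EE\bigl(k_ZF_u(y,k_Z)\bigr),\qquad
\zeta:=\frac{v-\kappa j}{\sqrt j}.
\end{equation}

Now let $u$ be complex with $|u|<1/16$, and put $w:=v/j$. Since $v\geq1$, we have $w/2\leq\Re k_Z\leq2w$ and $|k_Z|/\Re k_Z\leq4+2|Z|/\sqrt{vw}$. By \eqref{Fbound}, the expression \eqref{fu} is holomorphic in $u$, and for some $C_1=C_1(K)$,
\[
|f_u(y,j)|\leq\frac{Cw}{\sqrt j}\,(1+w)^py^{p-1}
\exp\Bigl\{-\frac{\zeta^2}2-\kappa y+C_1v\Bigl(1+\frac1w\Bigr)+\frac{yw}{16v}\Bigr\}.
\]
Note that $\zeta^2=v(w-\kappa)^2/w$. If $\kappa_0$ is large enough, the last two terms in the exponent are bounded as follows.
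\begin{itemize}
\item If $w\leq\kappa/2$, then $\zeta^2\geq v\kappa^2/(4w)$, so $C_1v(1+1/w)\leq\zeta^2/8$. If $w>\kappa/2$, then $C_1v(1+1/w)\leq2C_1v\leq C+\kappa y/4$.
\item If $w\leq2\kappa$, then $yw/(16v)\leq\kappa y/8$. If $w>2\kappa$, then $\zeta^2\geq vw/4$, and $y\leq v^2/2$ gives $yw/(16v)\leq\zeta^2/8$.
\end{itemize}
The second item also shows that $w\leq2\kappa+4\zeta^2$. For fixed $y$ we have $|\partial\zeta/\partial j|\geq w/(2\sqrt j)$. Consequently
\[
\iint|f_u(y,j)|\,\dd j\,\dd y\leq C\int_0^\infty\kappa^py^{p-1}\ee^{-\kappa y/2}\,\dd y
\int_\RR(1+\zeta^2)^p\ee^{-\zeta^2/4}\,\dd\zeta\leq C,
\]
and Lemma \ref{Lem_holo} gives the assertion.

\smallskip
\emph{Case 2: $-1\leq\kappa<\kappa_0$.} In this case and the next, it suffices to prove the assertion for $(M,A)$ in place of $(P,S)$. This follows from Lemma \ref{Lem_smooth}\,(ii), since $\EE(|N/J|+J^{-1/2})\leq C$ by Lemma \ref{Lem_moments}.

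For $u\geq0$, \eqref{LR} shows that $\Pi_u:=\EE(\ee^{uM-u^2A/2};\,(Y_1,J)\in\cdot\,)$ is the law \eqref{mixture} with $m+u$ in place of $m$. Let $u$ be complex with $|u|<1/4$. For real $t$ we have $\Phi(\ii t)=\sqrt{2\ii t}+O(\log(2+|t|))$, uniformly in the present range of $\kappa$. Also $|\Phi'(\ii t)|\leq C$ and $\Re((m+u)\sqrt{2\ii t})\geq\sqrt{|t|}/2$. Thus $t\mapsto\ee^{-(m+u)\Phi(\ii t)}$ and its derivative have $L^2(\RR)$ norms at most $C$. By Plancherel's theorem and the Cauchy--Schwarz inequality, it is the Fourier transform of a function $\phi_u$ with $\int|\phi_u|\leq C$.

Let $\sP_{n,y}$ be the probability law with Laplace transform $\ee^{-2n\Phi-(x+y)\Psi}$. Then
\[
\Pi_u(\dd y,\dd j):=\sum_{n\geq0}\pi_n(\lambda)\,g_{m+n+u,\omega(\kappa)}(y)\,\dd y\,(\phi_u*\sP_{n,y})(\dd j)
\]
extends the family above. Its total variation is at most
\[
C\sup_{n\geq0}\frac{\Gamma(m+n+\Re u)}{|\Gamma(m+n+u)|}
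=C\prod_{n\geq0}\Bigl(1+\frac{(\Im u)^2}{(m+n+\Re u)^2}\Bigr)^{1/2}\leq C,
\]
and its Fourier transform is holomorphic in $u$. By Lemma \ref{Lem_holo}, $(M,A)$ is $(\nu,\Xi)$-regular given $\sigma(Y_1,J)$ with $\EE\Xi\leq C$. This statement about $(M,A)$ used no bound on $x$.

\smallskip
\emph{Case 3: $\kappa<-1$.} Put $t_0:=1/|\kappa|$. Split the integrals at $t_0$, writing $M=M'+M''$, $A=A'+A''$ and $J=J'+J''$. The process $(Y_{t_0t}/t_0)_{t\in[0,1]}$ solves \eqref{scaled} with $-1$ in place of $\kappa$ and with initial value $x|\kappa|$. By Case 2, $(M',A')$ is $(\nu,\Xi')$-regular given $\sigma(Y_{t_0},J')$ with $\EE\Xi'\leq C$. By the Markov property, the same is true given $\cG:=\sigma(J',(Y_t)_{t\in[t_0,1]})$. Since $M''$ and $A''$ are $\cG$-measurable, Lemma \ref{Lem_smooth}\,(ii) shows that $(M,A)$ is regular given $\cG$ with
\[
\Xi:=4\bigl(\Xi'+|M''|+\sqrt{A''}\bigr).
\]

Let $H'':=M''+\nu A''$, so that $\ee^{2H''}=\ee^{2\kappa(1-t_0)}Y_1/Y_{t_0}$. The formula for the mean of $Y$ gives $\EE(\ee^{2H''}\mid Y_{t_0})\leq1+mt_0/Y_{t_0}$. Hence $\EE\ee^{H''}\leq C$, by Jensen's inequality and \eqref{gamma} applied to $Y_{t_0}/t_0$. For $0<u\leq1$ we have $\EE\ee^{uM''-u^2A''/2}=1$, and therefore
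\[
\EE\bigl(1-\ee^{-(\nu u+u^2/2)A''}\bigr)
=\EE\bigl((\ee^{uH''}-1)\,\ee^{-(\nu u+u^2/2)A''}\bigr)\leq u\EE\ee^{H''}\leq Cu .
\]
It follows that $\PP(A''>u^{-2})\leq Cu$, so $\EE(A'')^{1/4}\leq C$. Dividing by $u$ and applying Fatou's lemma as $u\downarrow0$, we also get $\EE(\nu A'')\leq C$. The Burkholder--Davis--Gundy inequality now gives $\EE(|M''|^{1/2}+\sqrt\nu\,|M''|)\leq C$. This proves the bound for $\Xi$.
\proofend

\begin{Thm}\label{Thm_cond}
Under \eqref{K}, for every $b\in\RR$,
\[
\EE\dK\bigl(\cL(\xi_1\mid Y_1,J),\sQ_{\nu\ell}\bigr)\leq C/\sqrt\ell .
\]
\end{Thm}

\proofbegin
We may assume that $\ell$ exceeds a large constant depending on $K$. From $\ee^{2\ell}\geq1/\lambda$ we get
\begin{equation}\label{ellkappa}
2\ell\geq2\kappa-\log(2K\kappa)\qquad\text{if }\kappa\geq1 .
\end{equation}
Thus $\kappa^+\leq\ell+C\log\ell$. Since $\nu/m\leq K/(K+1)$, it follows that
\[
\bar h:=\ell-\frac{\nu\kappa^+}{m+x/2}\geq2c_0\ell,\qquad c_0:=\frac1{4(K+1)} .
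\]
We have $2(H-\ell)=\log(\omega(\kappa)Y_1)-\log(1+\lambda)$, so $\|H-\ell\|_2\leq C$ by \eqref{gamma}. By \eqref{PSh} and Lemma \ref{Lem_moments}, $\|h-\bar h\|_2\leq C\sqrt\ell$. Therefore
\begin{equation}\label{level}
\PP(h<c_0\ell)\leq C/\ell,\qquad\|h-\ell\|_2\leq C(\sqrt\ell+\nu\ell).
\end{equation}

Take $\cG$ and $\Xi$ from Proposition \ref{Pro_regular}. On $\{h\geq c_0\ell\}$, Lemma \ref{Lem_smooth}\,(i) gives
\begin{equation}\label{randomlevel}
\dK\bigl(\cL(\xi_1\mid\cG),\sQ_{\nu h}\bigr)\leq
\min\Bigl\{1,\,C\,\Xi\Bigl(\frac1\ell+\sqrt{\frac\nu\ell}\Bigr)\Bigr\}
\leq\frac{C(\sqrt\Xi+\sqrt\nu\,\Xi)}{\sqrt\ell}.
\end{equation}
On the same event, \eqref{q} gives
\[
\dK(\sQ_{\nu h},\sQ_{\nu\ell})\leq\frac{C|h-\ell|}{\ell\sqrt{1+\nu\ell}} .
\]
By Proposition \ref{Pro_regular} and \eqref{level}, both right-hand sides have mean at most $C/\sqrt\ell$, and the complementary event has probability at most $C/\ell$. This proves the bound with conditioning on $\cG$. By convexity of $\dK$, it persists for the smaller $\sigma$-algebra $\sigma(Y_1,J)$.
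\proofend

\section{Approximation of the law of the MLE: subcritical case}\label{Sub}

In this section $b>0$.

\begin{Thm}\label{Thm_sub}
Under \eqref{K}, if $b>0$, then
\[
\dc(\bxi_T,\sQ_{\nu\ell}\times\cN_3)\leq\frac C{\sqrt{bT}},\qquad
\dK\bigl(\|\bxi_T\|^2,\chi_4^2\bigr)\leq\frac C{\sqrt{bT}} .
\]
\end{Thm}

\proofbegin
We first show that
\begin{equation}\label{xi2normal}
\dK(\xi_2,\cN_1)\leq C/\sqrt\kappa .
\end{equation}
We may assume $\kappa\geq2$. Consider the pair $(\kappa N,\kappa^2J)$ with $\delta=1$. By \eqref{Ito}, its level is $\kappa(m+(x-Y_1)/2)$. For $u\geq0$ and $k:=\kappa(1+u)$, \eqref{LR} and \eqref{mixture} give
\[
\EE\bigl(\ee^{u\kappa N-u^2\kappa^2J/2};\,Y_1\in\dd y\bigr)
=\sum_{n\geq0}\pi_n(x\omega(-k))\,g_{m+n,\omega(k)}(y)\,\dd y .
\]
For complex $u$ with $|u|<1/16$ we have $|\omega(-k)|\leq1$ and $|\omega(k)|\leq2\Re\omega(k)$. So the right-hand side is holomorphic in $u$ and has total variation at most $2^m\ee^{3K}$. By Lemma \ref{Lem_holo}, the pair is $(1,\Xi)$-regular given $\sigma(Y_1)$ with $\EE\Xi\leq C$. Its level is at least $\kappa/2$ on $\{Y_1\leq1\}$, and $\PP(Y_1>1)\leq C/\kappa$ by \eqref{gamma}. Lemma \ref{Lem_smooth}\,(i) and \eqref{q} now give \eqref{xi2normal}.

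For large $\kappa$ we have $\ell\geq\kappa/2$ by \eqref{ellkappa}. The first assertion follows from \eqref{sections}, \eqref{xi2normal} and Theorem \ref{Thm_cond}. The second follows from the first, since balls are convex and the squared norm has the law $\chi_4^2$ under $\sQ_\gamma\times\cN_3$ for every $\gamma$.
\proofend

The next result shows that the order of the first bound, and that of \eqref{intro}, cannot be improved.

\begin{Pro}\label{Pro_sharp}
Fix $b>0$, $\sigma_1$ and $y_0$, and let $a$ depend on $T$ in such a way that $\nu=1/\kappa$. Then
\[
\liminf_{T\to\infty}\ \sqrt\ell\,\inf_{\sP}\dc(\bxi_T,\sQ_{\nu\ell}\times\sP)>0,
\]
where $\sP$ runs over all laws on $\RR^3$.
\end{Pro}

\proofbegin
Here $\ell=\kappa+O(1)$, so $\nu\ell\to1$. Put
\[
\Delta_T:=\PP(\xi_1>0,\xi_2>0)-\bigl(\tfrac12+q(\nu\ell)\bigr)\PP(\xi_2>0).
\]
Then $|\Delta_T|\leq2\dc(\bxi_T,\sQ_{\nu\ell}\times\sP)$ for every $\sP$. Since $\EE\Xi\leq C$ in Proposition \ref{Pro_regular}, the first inequality in \eqref{randomlevel} and \eqref{level} give
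\[
\Delta_T=\EE\bigl(q(\nu h)-q(\nu\ell);\ \xi_2>0,\ h\geq c_0\ell\bigr)+O(1/\kappa).
\]
By Lemma \ref{Lem_moments}, $\kappa J\to1$ in probability. Hence, by \eqref{PSh},
\[
\sqrt\kappa\,(\nu h-\nu\ell)=\frac{h-\ell}{\sqrt\kappa}=\xi_2+o_{\PP}(1).
\]
These variables are bounded in $L^2$ by \eqref{level}, and $q$ is Lipschitz on $[c_0/2,\infty)$. Together with \eqref{xi2normal}, this yields $\sqrt\kappa\,\Delta_T\to q'(1)/\sqrt{2\pi}\neq0$.
\proofend

\begin{Rem}
For fixed $b>0$ and $a>\sigma_1^2/2$, Theorem \ref{Thm_sub} and \eqref{q} give $\dc(\bxi_T,\cN_4)=O(T^{-1/2})$. Since $\bG_T/T$ converges by the ergodic theorem, this implies \cite[Theorem 5.1]{BP}. For $a=\sigma_1^2/2$ the rate is the same, and the limit of $\xi_1$ is half-normal. Limit laws without a rate in this boundary case are given in \cite[Theorem 7]{BK2} for the CIR process and in \cite[Theorem 5.3]{BBKP} for the model with three drift parameters.
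\proofend
\end{Rem}

\section{Approximation of the law of the MLE: critical case and transitions}\label{Crit}

Now $b$ is arbitrary. We begin by removing the initial value from the second coordinate.

\begin{Lem}\label{Lem_initial}
We have $\dTV(\xi_2,\sD_{\nu,\kappa})\leq C(1+|\kappa|)x$.
\end{Lem}

\proofbegin
By \eqref{Ito}, $\xi_2$ is a function of $(Y_1-x,J)$, and this function does not depend on $x$. We compare the law of this pair with its law for $x=0$, using \eqref{mixture}.

Keeping only the component $n=0$ of the mixture costs at most $\lambda=x\omega(-\kappa)$ in total variation. The density $g_{m,\omega(\kappa)}$ is unimodal and bounded by $\omega(\kappa)$, so shifting it by $x$ costs at most $x\omega(\kappa)$. Given $Y_1-x=y>0$, the Laplace transform of $J$ in this component is $\ee^{-m\Phi-y\Psi}\ee^{-2x\Psi}$. The first factor is the transform for $x=0$, and the corresponding variable has an independent exponential summand with rate $r_1$. The second factor adds an independent non-negative variable with mean $2x\Psi'(0)$, which therefore costs at most $2r_1x\Psi'(0)$. Each of the three costs is at most $C(1+|\kappa|)x$.
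\proofend

The following theorem is the main result.

\begin{Thm}\label{Thm_main}
For every $K\geq1$ there is a constant $C$ with the following property. If $y_0,\sigma_1,\sigma_2>0$, $\varrho\in(-1,1)$, $b,\alpha,\beta\in\RR$ and
\[
\frac{\sigma_1^2}2\leq a\leq(K+1)\frac{\sigma_1^2}2,\qquad T\geq\frac{4y_0}{K\sigma_1^2},
\]
then, with $\nu$, $\kappa$ and $\ell$ as in \eqref{parameters},
\[
\dc\bigl(\bxi_T,\ \sQ_{\nu\ell}\times\sD_{\nu,\kappa}\times\cN_2\bigr)\leq\frac C{\sqrt\ell}.
\]
\end{Thm}

\proofbegin
The hypothesis is \eqref{K}. By \eqref{sections} and Theorem \ref{Thm_cond}, it is enough to show that $\dK(\xi_2,\sD_{\nu,\kappa})\leq C/\sqrt\ell$ for $\ell\geq1$.

If $\kappa\leq\ell/2$, this follows from Lemma \ref{Lem_initial}, because
\[
(1+|\kappa|)x=\frac{(1+|\kappa|)\lambda}{\omega(-\kappa)}\leq C\lambda\,\ee^{2\kappa^+}\leq C\ee^{-\ell}.
\]
If $\kappa>\ell/2$, let $x\downarrow0$ in \eqref{xi2normal}. By Lemma \ref{Lem_initial} we obtain $\dK(\sD_{\nu,\kappa},\cN_1)\leq C/\sqrt\kappa$. Together with \eqref{xi2normal} for the given $x$, this proves the claim.
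\proofend

\begin{Cor}\label{Cor_Wald}
Let $\boldsymbol e_T:=(\widehat a_T-a,\widehat\alpha_T-\alpha)^\top$. Under \eqref{K}, for every $b\in\RR$,
\[
\dK\Bigl(\Bigl(A_T-\frac{T^2}{J_T}\Bigr)\|\bSigma^{-1}\boldsymbol e_T\|^2,\ \chi_2^2\Bigr)\leq\frac C{\sqrt\ell},
\qquad
\bigl|\dK(\xi_1,\cN_1)-q(\nu\ell)\bigr|\leq\frac C{\sqrt\ell}.
\]
In particular, along any sequence of models satisfying \eqref{K} with $\ell\to\infty$, the law of $\xi_1$ converges to $\cN_1$ if and only if $\nu\ell\to\infty$.
\end{Cor}

\proofbegin
The first statistic equals $\xi_1^2+\xi_3^2$, and its sublevel sets are convex. Apply Theorem \ref{Thm_main} and \eqref{q}.
\proofend

\begin{Rem}
For fixed $y_0$ and $\sigma_1$, the coverage error of the Wald ellipse for $(a,\alpha)$ is thus $O((\log T)^{-1/2})$, uniformly over $b\geq0$ and $0\leq\nu\leq K$.

For $b=0$ and fixed $\nu>0$, Theorem \ref{Thm_main} gives
\[
\dc(\bxi_T,\cN_1\times\sD_{\nu,0}\times\cN_2)=O((\log T)^{-1/2}).
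\]
For $\nu=0$ the same holds with $\sQ_0$ in place of $\cN_1$. Since $q(\nu\ell)\sim(8\pi\nu\ell)^{-1/2}$, Corollary \ref{Cor_Wald} also gives a matching lower bound for each fixed $\nu>0$ below some absolute constant. For such $\nu$, the distance of $\bxi_T$ from its limit law has the exact order $(\log T)^{-1/2}$ if $b=0$, and $T^{-1/2}$ if $b>0$.
\proofend
\end{Rem}

We turn to non-random scaling near the Feller boundary.

\begin{Thm}\label{Thm_window}
Fix $\sigma_1,\sigma_2,\varrho$ and $y_0$. Let $\btheta$ depend on $T$ in such a way that $\nu\geq0$, $\ell\to\infty$ and $\nu\ell\to\gamma\in[0,\infty)$ as $T\to\infty$. Then
\begin{equation}\label{window1}
\ell\begin{bmatrix}\widehat a_T-a\\ \widehat\alpha_T-\alpha\end{bmatrix}
\distr\frac{\sigma_1}4\Bigl(Z_0+\sqrt{Z_0^2+4\gamma}\Bigr)\,\bSigma\begin{bmatrix}Z_0\\Z_1\end{bmatrix}.
\end{equation}
If in addition $bT/2\to\kappa_*\in\RR$, then $\ell\sim\frac12\log T$ and, jointly with \eqref{window1},
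\begin{equation}\label{window2}
T\begin{bmatrix}\widehat b_T-b\\ \widehat\beta_T-\beta\end{bmatrix}
\distr\frac2{\sigma_1\cJ}\,\bSigma\begin{bmatrix}1-\cY_1/2-\kappa_*\cJ\\ \sqrt\cJ\,Z_2\end{bmatrix}.
\end{equation}
Here $\cY$ solves \eqref{scaled} with $(m,\kappa,x)=(1,\kappa_*,0)$, and $\cJ:=\int_0^1\cY_s\,\dd s$. The variable $Z_0$ has the law $\sQ_\gamma$, the variables $Z_1,Z_2$ are standard normal, and $Z_0,Z_1,Z_2,\cY$ are independent.
\end{Thm}

\proofbegin
With $S$ and $h$ from \eqref{PSh}, the definition \eqref{xi} reads
\begin{equation}\label{unscale}
\boldsymbol e_T=\frac{\sigma_1}{2\sqrt S}\,\bSigma\begin{bmatrix}\xi_1\\\xi_3\end{bmatrix},\qquad
T\begin{bmatrix}\widehat b_T-b\\ \widehat\beta_T-\beta\end{bmatrix}
=\frac2{\sigma_1\sqrt J}\,\bSigma\begin{bmatrix}\xi_2\\\xi_4\end{bmatrix}+\frac4{\sigma_1^2J}\,\boldsymbol e_T .
\end{equation}
On $\{h>0\}$, the equation $\xi_1=(h-\nu S)/\sqrt S$ gives $2h/\sqrt S=\xi_1+\sqrt{\xi_1^2+4\nu h}$. Since $\nu\to0$, \eqref{level} shows that $h/\ell\to1$ in probability. Theorem \ref{Thm_cond} now yields \eqref{window1}.

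If $\kappa\to\kappa_*$, then $(Y_1,J)\distr(\cY_1,\cJ)$ by \eqref{mixture}. By Theorem \ref{Thm_cond}, $\xi_1$ is asymptotically independent of this pair, and $(\xi_3,\xi_4)$ is independent of $Y$. Hence \eqref{window2} follows from \eqref{Ito} and \eqref{unscale}, as $\boldsymbol e_T\to0$ in probability.
\proofend

\begin{Rem}
The case $a=\sigma_1^2/2$, $b=0$ excluded in \cite[Remark 6.3]{BP} is $\gamma=\kappa_*=0$. There $Z_0$ is half-normal and
\[
\log T\,\bigl(\widehat a_T-a,\ \widehat\alpha_T-\alpha\bigr)\distr
\Bigl(\sigma_1^2Z_0^2,\ \sigma_1\sigma_2Z_0\bigl(\varrho Z_0+\sqrt{1-\varrho^2}\,Z_1\bigr)\Bigr).
\]
The marginal limit of $(\widehat a_T,\widehat b_T)$ at this point is due to \cite[Theorem 6]{BK2}. For $b=0$ and fixed $\nu>0$ we have $\bar h=\ell$, so $h/\ell\to1$ and $\nu S/\ell\to1$ in probability. Then \eqref{unscale} gives back \cite[Theorems 6.2 and 6.4]{BP}.
\proofend
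\end{Rem}

\section{Approximation of the law of the MLE: supercritical case}\label{Super}

For fixed $b<0$ the number $\ell$ stays bounded. We then exchange the roles of the two parameters: we condition on $(Y_1,A)$ and use $\bfeta_T$. The following lemma provides the required continuation.

\begin{Lem}\label{Lem_HW}
Let $0\leq\nu\leq K$, $0<\lambda_0\leq2K$ and $\omega_0>0$. For complex $z_1,z_2$ with $|z_1/\lambda_0-1|<1/4$ and $|z_2/\omega_0-1|<1/4$, there is a complex measure $\Lambda_{z_1,z_2}$ on $(0,\infty)\times[0,\infty)$ such that, for $\Re s\geq0$,
\[
\int_{t\geq0}\ee^{-st}\Lambda_{z_1,z_2}(\dd y,\dd t)
=z_2\,\ee^{-z_1-z_2y}\Bigl(\frac{z_2y}{z_1}\Bigr)^{\nu/2}I_{\sqrt{\nu^2+2s}}\bigl(2\sqrt{z_1z_2y}\bigr)\,\dd y,
\]
and $\int(1+(\omega_0y)^{-1/2})\,|\Lambda_{z_1,z_2}|(\dd y,\dd t)\leq C$.
\end{Lem}

\proofbegin
Write $\mu:=\sqrt{\nu^2+2s}$. All Laplace transforms below are in the variable $s$. For $z_0>0$, $I_\mu(z_0)$ is the Laplace transform of a positive measure, a tilted Hartman--Watson measure, see Yor \cite{Yor}. The same is true of $t^\mu$ for $0<t<1$. By Sonine's integral \cite[Section 12.11]{Wat},
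\[
I_{\mu+n}(z_0)=\frac{z_0^n}{2^{n-1}(n-1)!}\int_0^1I_\mu(z_0t)\,t^{\mu+1}(1-t^2)^{n-1}\,\dd t,\qquad n\geq1 .
\]
So $I_{\mu+n}(z_0)$ is also the transform of a positive measure, whose mass is $I_{\nu+n}(z_0)\leq I_\nu(z_0)$.

Let $z\neq0$ satisfy $|\arg z|\leq1/2$, and write $z=\ee^{-w}z_0$ with $z_0:=\ee|z|$ and $w:=1-\ii\arg z$. The multiplication theorem \cite[Section 5.22]{Wat} states that
\[
I_\mu(z)=\ee^{-w\mu}\sum_{n\geq0}\frac{(\ee^{-2w}-1)^n(z_0/2)^n}{n!}\,I_{\mu+n}(z_0).
\]
The factor $\ee^{-w\mu}$ is the transform of $w(2\pi t^3)^{-1/2}\exp\{-w^2/(2t)-\nu^2t/2\}$, whose $L^1$ norm is at most $|w|/\sqrt{\Re w^2}\leq2$. Hence $I_\mu(z)$ is the transform of a complex measure with total variation at most $2\ee^{z_0}I_\nu(z_0)\leq C|z|^\nu\ee^{C|z|}$. Taking $z=2\sqrt{z_1z_2y}$ defines $\Lambda_{z_1,z_2}$. The first marginal of $|\Lambda_{z_1,z_2}|$ has a density bounded by
\[
C\omega_0(\omega_0y)^\nu\exp\bigl\{-\tfrac34\omega_0y+C\sqrt{\omega_0y}\bigr\},
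\]
which gives the stated bound.
\proofend

\begin{Thm}\label{Thm_super}
Let $b<0$, $0\leq\nu\leq K$ and $\lambda_\infty:=2|b|y_0/\sigma_1^2\leq K$. Then, for all $T>0$,
\[
\dc\bigl(\bfeta_T,\ \sR_{\nu,\lambda_\infty}\times\cN_3\bigr)\leq C(1+|b|T)\,\ee^{bT/2}.
\]
The same bound holds for $\EE\dK(\cL(\eta_2\mid Y_1,A),\cN_1)$.
\end{Thm}

\proofbegin
We may assume $\kappa\leq-2$. Then $x=\lambda_\infty/|\kappa|\leq K$ and $\lambda=\lambda_\infty/(1-\ee^{2\kappa})\leq2K$. By \eqref{joint} with $k=\kappa$, the law of $(Y_1,A)$ is $\Lambda_{\lambda,\omega(\kappa)}$, for any value of $\kappa$. Since $\ee^{2H}=\omega(\kappa)Y_1/\lambda$, the law of $(\ee^{2H},A)$ is $\Lambda_{\lambda,\lambda}$. Thus the law of $\eta_1=(H-\nu A)/\sqrt A$ depends only on $(\nu,\lambda)$, and it equals $\sR_{\nu,\lambda}$.

By Lemma \ref{Lem_HW}, $z\mapsto\Lambda_{z,z}$ is a holomorphic family, in the sense of the Appendix, on the disc $|z/\lambda_\infty-1|<1/4$. The Schwarz lemma gives
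\begin{equation}\label{eta1}
\dTV(\eta_1,\sR_{\nu,\lambda_\infty})\leq C|\lambda/\lambda_\infty-1|\leq C\ee^{2\kappa}.
\end{equation}

Next consider the pair $(-N,J)$ with $\delta=|\kappa|$. Its level is $Y_1/2-m-x/2$. For small $u\geq0$, \eqref{LR} gives
\[
\EE\bigl(\ee^{-uN-u^2J/2};\,(Y_1,A)\in\cdot\,\bigr)=\Lambda_{x\omega(u-\kappa),\,\omega(\kappa-u)} .
\]
The function $\omega'(k)/\omega(k)=1+1/k-\coth k$ is bounded on the strip $|\Im k|\leq1$. Hence Lemma \ref{Lem_HW}, with $(\lambda_0,\omega_0)=(\lambda,\omega(\kappa))$, applies to the right-hand side for all $u$ in a complex disc whose radius is an absolute constant. By Lemma \ref{Lem_holo}, the pair is $(|\kappa|,\Xi)$-regular given $\sigma(Y_1,A)$, with $\Xi\geq1$ and
\begin{equation}\label{weighted}
\EE\bigl(\Xi\,Y_1^{-1/2}\bigr)\leq C\sqrt{\omega(\kappa)} .
\end{equation}

By Lemma \ref{Lem_smooth}\,(ii), the pair $(-N-M/A,\,J-1/A)$ is regular with $\Xi':=4(\Xi+|M|/A+A^{-1/2})$. Its standardized value is $-\eta_2$. Put $V:=m+x/2+(|M|+|\kappa|)/A\geq1$. The level of this pair is at least $Y_1/2-V$, hence at least $Y_1/4\geq1$ on $\{Y_1\geq4V\}$. We use Lemma \ref{Lem_smooth}\,(i) and \eqref{q} on this event, and the trivial bound on its complement. This gives
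\begin{equation}\label{eta2}
\dK\bigl(\cL(\eta_2\mid Y_1,A),\cN_1\bigr)\leq C\bigl(\Xi'\sqrt{|\kappa|}+\sqrt V\bigr)Y_1^{-1/2}.
\end{equation}

With $t_0=1/|\kappa|$, the Cauchy--Schwarz inequality gives $1/A\leq\int_0^1(Y_{t_0t}/t_0)\,\dd t$. The integrand solves \eqref{scaled} with $-1$ in place of $\kappa$ and initial value $\lambda_\infty\leq K$. So $\|1/A\|_6\leq C$, and $\|M/A\|_3\leq C$ by \eqref{self}. Moreover $\|Y_1^{-1/2}\|_{3/2}\leq C\sqrt{\omega(\kappa)}$ by \eqref{gamma}. By H\"older's inequality and \eqref{weighted}, the mean of \eqref{eta2} is at most $C\sqrt{|\kappa|\,\omega(\kappa)}\leq C|\kappa|\ee^\kappa$. This is the second assertion. The first follows from it, \eqref{eta1} and the analogue of \eqref{sections} for $\bfeta_T$.
\proofend

\begin{Rem}
(i) Theorem \ref{Thm_super} is a quantitative counterpart of \cite[Theorem 7.1]{BP}. We do not prove a lower bound for its rate.

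\noindent(ii) In the arXiv version of \cite{BP}, the limit of $A_T$ is represented by $\int_0^{-1/b}\widetilde\cY_u\,\dd u$, where $\widetilde\cY$ is the critical CIR process started at $y_0$. The integrand should be $1/\widetilde\cY_u$. Indeed, the first coordinate of \eqref{Heston} has the law of $(\ee^{-bt}\widetilde\cY_{(\ee^{bt}-1)/b})_{t\geq0}$, and the substitution $u=(\ee^{bt}-1)/b$ turns $\lim_TA_T$ into $\int_0^{-1/b}\dd u/\widetilde\cY_u$. The law $\sR_{\nu,\lambda_\infty}$ corresponds to this form.

\noindent(iii) Theorems \ref{Thm_main} and \ref{Thm_super} leave no gap between the three cases. Fix $y_0$, $\sigma_1$ and a compact set of pairs $(a,b)$ in $[\sigma_1^2/2,\infty)\times\RR$. If $bT\geq-\frac12\log T$, then $\int_0^T\ee^{bs}\,\dd s\geq T\ee^{bT/2}\geq T^{3/4}$, and the error in Theorem \ref{Thm_main} is $O((\log T)^{-1/2})$. Otherwise the error in Theorem \ref{Thm_super} is $O(T^{-1/4}\log T)$. Both estimates are uniform on the compact set.
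\proofend
\end{Rem}

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{A smoothing inequality for first passage times}

The two lemmas below concern an arbitrary pair $(P,S)$, and their constants are absolute.

\begin{Lem}\label{Lem_smooth}
Let $(P,S)$ be $(\delta,\Xi)$-regular given $\cG$, with level $h$.
\begin{enumerate}
\item[{\rm(i)}] On $\{h>0\}$,
\[
\dK\bigl(\cL(P/\sqrt S\mid\cG),\sQ_{\delta h}\bigr)\leq C\,\Xi\,\frac{\sqrt{1+\delta h}}h .
\]
\item[{\rm(ii)}] If $\Delta_1,\Delta_2$ are $\cG$-measurable and $S+\Delta_2>0$, then $(P+\Delta_1,S+\Delta_2)$ is $(\delta,\Xi')$-regular given $\cG$, where $\Xi':=4(\Xi+|\Delta_1|+|\Delta_2|^{1/2})$.
\end{enumerate}
\end{Lem}

\proofbegin
We work under the conditional law, so that $h$, $\Xi$, $\Delta_1$ and $\Delta_2$ are constants. Put $\psi(u):=\EE\ee^{uP-u^2S/2}$.

(i) We may assume $\Xi\leq h$. Let $\tau$ be the first passage time to $h$ of a Wiener process with drift $\delta$. Its density at $s$ is $hs^{-3/2}\varphi(z(s))$, where $z(s):=(h-\delta s)/\sqrt s$ is strictly decreasing. We have
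\[
z'(s)=-\frac{h+\delta s}{2s^{3/2}},\qquad\frac{h+\delta s}{\sqrt s}=\sqrt{z(s)^2+4\delta h}.
\]
Hence $z(\tau)$ has the law $\sQ_{\delta h}$. Since $P/\sqrt S=z(S)$, it suffices to bound $\dK(S,\tau)$. Also $h/\sqrt s\leq|z(s)|+\sqrt{\delta h}$, so the density of $\tau$ is at most $Ch^{-2}(1+\delta h)^{3/2}$.

For $t>0$ let $u:=\sqrt{\delta^2+2\ii t}-\delta\in\cH_\delta$, $p:=\Re u$ and $r:=|u|$. Then $\EE\ee^{-\ii t\tau}=\ee^{-uh}$ and $\EE\ee^{-\ii tS}=\ee^{-uh}\psi(u)$. From $\delta u+u^2/2=\ii t$ we get
\[
r^2=2p(\delta+p),\qquad t^2=p(2\delta+p)(\delta+p)^2,\qquad t=r|\delta+u/2|\geq r(\delta+r)/3 .
\]
Thus $r$ increases with $t$, $\dd t/t\leq4\,\dd r/r$, and $p\geq r^2/(2(\delta+r))$. Let $t_*$ correspond to $r=1/\Xi$, so that $t_*\geq(\delta+1/h)/(3\Xi)$. Esseen's smoothing inequality \cite[Chapter V]{Pet} on $[-t_*,t_*]$ gives
\[
\dK(S,\tau)\leq C\,\Xi\int_0^\infty\exp\Bigl\{-\frac{hr^2}{2(\delta+r)}\Bigr\}\dd r
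+\frac{C(1+\delta h)^{3/2}}{h^2t_*}
\leq C\,\Xi\,\frac{\sqrt{1+\delta h}}h .
\]

(ii) The function $\psi(u)$ is replaced by $\psi(u)\ee^w$, where $w:=u\Delta_1-u^2\Delta_2/2$. For $|u|\leq1/\Xi'$ we have $|w|\leq|u|(|\Delta_1|+|\Delta_2|^{1/2})\leq1/4$. Hence
$|\psi(u)\ee^w-1|\leq\ee^{1/4}(|\psi(u)-1|+|w|)\leq\Xi'|u|$.
\proofend

We call a family $(\Pi_u)$ of complex measures on $\RR^d$, indexed by an open disc, \emph{holomorphic} if the total variations are bounded and $u\mapsto\Pi_u(E)$ is holomorphic for every Borel set $E$. Given the bound, it is enough that the Fourier transforms be holomorphic in $u$, by Vitali's theorem and the monotone class theorem. It is also enough that there be jointly measurable densities holomorphic in $u$, by Cauchy's formula and Fubini's theorem.

\begin{Lem}\label{Lem_holo}
Let $\delta\geq0$ and $S>0$, and let $P+\delta S$ be a measurable function of a random vector $\bV$. Suppose that the measures $\Pi_u:=\EE(\ee^{uP-u^2S/2};\,\bV\in\cdot\,)$, $0\leq u<\varepsilon$, extend to a holomorphic family on $\{|u|<\varepsilon\}$. Then $(P,S)$ is $(\delta,\Xi)$-regular given $\sigma(\bV)$ for some $\Xi\geq2/\varepsilon$ such that
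\[
\EE\bigl(g(\bV)\,\Xi\bigr)\leq\frac4\varepsilon\sup_{|u|<\varepsilon}\int g\,\dd|\Pi_u|
\qquad\text{for every Borel function }g\geq0 .
\]
\end{Lem}

\proofbegin
By Cauchy's formula, the Taylor coefficients of $\Pi_u$ at $0$ are complex measures. A null set for the law of $\bV$ has $\Pi_u$-measure zero for $0\leq u<\varepsilon$, and hence for all $u$. So the coefficients have densities $c_n$ with respect to this law, and $c_0=1$. Cauchy's estimate gives
\[
\EE\bigl(g(\bV)|c_n(\bV)|\bigr)\leq\varepsilon^{-n}\sup_{|u|<\varepsilon}\int g\,\dd|\Pi_u| .
\]
Thus $\Xi:=(2/\varepsilon)\sum_{n\geq0}|c_n(\bV)|(\varepsilon/2)^n$ satisfies the stated bounds.

Almost surely, $\EE(\ee^{uP-u^2S/2}\mid\bV)=\sum_nc_n(\bV)u^n$ for all rational $u\in(0,\varepsilon/2)$. Both sides are continuous on the convex set $\cH_\delta\cap\{|u|\leq\varepsilon/2\}$ and holomorphic in its interior, so they agree on this set. There $|\sum_{n\geq1}c_n(\bV)u^n|\leq\Xi|u|$, as required.
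\proofend

\end{document}
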